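# Exact Rebatching of Adaptive Data and Simultaneous Inference for Functionals of M-Estimands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logs from contextual bandit algorithms are often used to estimate whole curves, such as an outcome distribution or the values of a class of policies. When the sampling policy does not converge, existing Gaussian approximations cover only finite-dimensional targets. Leiner, Bibaut, Kallus, Ramdas and Khamaru (2026) prove a central limit theorem for one functional of an M-estimand, assuming importance weights of order $T^{1/3}$ and an accurate estimator of the conditional variances. We prove a functional central limit theorem for any Donsker family of such functionals, and obtain asymptotically exact simultaneous bands. We allow weights of order $o(T)$, and even deterministic policies, with no convergence or entropy condition on the policies. The proof rests on a finite-sample reduction: after the experiment, the log can be sorted into batches that are exactly i.i.d. given their predecessors and that follow the realized window averages of the policy. Limit theorems for i.i.d. data then transfer as black boxes. With bounded weights, our interval for one functional is no wider than the variance-stabilized interval, and our estimator is efficient when the policy converges, in both cases up to a factor arbitrarily close to one.

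## 1 Introduction

Bandit algorithms now run experiments in medicine, public policy and online services. The questions later put to their logs often involve many parameters at once. For i.i.d. data, empirical process theory answers such questions. For adaptive data, the covariance of an estimator depends on the trajectory, and Gaussian limits can fail.

For a scalar target, the established remedy is to divide each increment by a predictable estimate of its standard deviation (Hadad et al., 2021; Bibaut et al., 2021). Leiner, Bibaut, Kallus, Ramdas and Khamaru (2026), henceforth LBKRK, extend this to smooth functionals of nonparametric M-estimands. Their Theorem 2 allows weights of order $T^{1/3}$ and assumes a suitable variance estimator. Their Theorem 4 constructs one when the weights are $O(T^{1/8})$ and the policies satisfy an entropy bound. Whitehouse et al. (2026) have since reached propensities $t^{-a}$ for every $a<1$, for a scalar policy contrast and a logging class of finite pseudo-dimension.

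Rescaling can fix a variance, but it cannot fix a correlation structure. Section 4 shows that the natural simultaneous band built from the LBKRK statistics can have coverage arbitrarily close to zero, even with known variances and bounded weights. Matrix stabilization treats finitely many coordinates (Leiner, Dunn and Ramdas, 2026). We know of no Donsker theorem that holds under non-convergent policies.

**Table 1.** Comparison with LBKRK.

| | Their Theorem 2 | With their Theorem 4 | This paper |
|---|---|---|---|
| Target | one functional | one functional | any Donsker family |
| Largest weight | $O(T^{1/3})$ | $O(T^{1/8})$ | $o(T)$, or infinite under window overlap |
| Variance estimation | assumed | entropy bound on policies | no entropy bound |
| Nuisance error | $o_p(T^{-1/4})$ on adaptive data | same | $o_p(k^{-1/4})$ on $k$ i.i.d. draws |

**Summary of Contributions**

1. We give an **exact reduction** of a fully adaptive experiment to a batched one (Theorem 1). It determines, to first order, the largest i.i.d. sample that any randomized procedure can produce from a log (Corollary 1 and Proposition 1).
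2. We prove a **functional central limit theorem** that transfers any suitable i.i.d. procedure to adaptive data (Theorem 2). We verify its hypothesis for one-step estimators over arbitrary Donsker families (Theorem 3).
3. We bound the **width** of the resulting intervals and prove near-efficiency under policies with a possibly random limit (Theorem 4).

**Paper Organization** Section 2 describes the model, Section 3 states the results, Section 4 gives the counterexample, and Section 5 concludes. Appendix A credits the earlier ideas that we use. All proofs are in Appendices B and C.

**Notation** We write $Pf=\int f\,dP$. The index set $\mathcal U=\{u_1,u_2,\dots\}$ is finite or countable, and all maps are jointly measurable. For a kernel $\Gamma$ and a finitely supported $v$, let $\Gamma[v]=\sum_{u,u'}v_uv_{u'}\Gamma(u,u')$. The relation $\preceq$ compares these quadratic forms, and $\|\Gamma\|_\infty=\sup|\Gamma(u,u')|$.

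Given a totally bounded semimetric $d$ on $\mathcal U$, put $\omega_\tau(z)=\sup_{d(u,u')<\tau}|z(u)-z(u')|$. A sequence $\mathbb Z_T$ is *equicontinuous* if $\lim_{\tau\downarrow0}\limsup_T\Pr\{\omega_\tau(\mathbb Z_T)>\varepsilon\}=0$ for each $\varepsilon>0$. We write $\mathbb Z_T\approx N(0,\Gamma_T)$ *given* $\mathcal K$ if $\mathbb Z_T$ is equicontinuous and, for every finitely supported $v$,
$$\mathbb E[e^{i\langle v,\mathbb Z_T\rangle}\mid\mathcal K]-e^{-\Gamma_T[v]/2}\xrightarrow{p}0 .$$
For a fixed kernel, this implies weak convergence in $\ell^\infty(\mathcal U)$ to a tight Gaussian process (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.7).

## 2 Problem Setup

Round $t\le T$ produces a context $C_t$, an action $A_t$ and an outcome $Y_t$. Let $X_t=(C_t,A_t)$ and $Z_t=(X_t,Y_t)$, and let $\mathcal F_t$ be the history through round $t$. The design may depend on $T$.

**Assumption 1.** Given $\mathcal F_{t-1}$, the context has a fixed law $P_C$, the action is drawn from an $\mathcal F_{t-1}$-measurable policy $\pi_t(\cdot\mid C_t)$, and the outcome has a fixed conditional law $P_Y(\cdot\mid X_t)$.

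**Assumption 2.** The policies $\pi_t$ and a fixed evaluation policy $\pi_e$ have known densities with respect to a common kernel $\mu$.

These are the assumptions of LBKRK without the requirement $\pi_e\ll\pi_t$. Let $P_e$ be the law of $Z$ under $\pi_e$, and let $w_t=\pi_e(A_t\mid C_t)/\pi_t(A_t\mid C_t)$. For a function $f$ of $x=(c,a)$, put $\bar f(c)=\int f(c,a)\pi_e(a\mid c)\mu(da\mid c)$.

Each $u\in\mathcal U$ has a loss $\ell^u$, a nuisance $\eta_u$ and a functional $m^u$. These define
$$\theta_u=\operatorname*{argmin}_\theta P_e\ell^u_{\theta,\eta_u},\qquad \Psi(u)=P_em^u_{\theta_u}.$$
Let $\alpha_u$ be the Riesz representer of the derivative of the functional in the Hessian inner product (van der Laan et al., 2026). Set
$$F_u=m^u_{\theta_u}-\partial_\theta\ell^u_{\theta_u,\eta_u}[\alpha_u],\qquad \varphi_u=F_u-\Psi(u),$$
so that $P_e\varphi_u=0$. LBKRK treat the case $|\mathcal U|=1$. Simple infinite families are the outcome distribution, $F_u=\mathbf 1\{Y\le u\}$, and the values of a class of treatment rules, $F_u=\mathbf 1\{A=u(C)\}Y/\pi_e(A\mid C)$.

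For bounded $\nu(x)\ge0$, let $\mathrm{PS}(\nu)$ denote a Poisson process with mean measure $\nu(x)P_e(dz)$. Given its size, it is an i.i.d. sample. In particular, for $\pi\ll\pi_e$, $\mathrm{PS}(n\pi/\pi_e)$ is a non-adaptive experiment with policy $\pi$ and a Poisson$(n)$ number of rounds.

## 3 Main Results

We begin with the reduction. Fix $R\ge1$, and call $r_t=\min\{\pi_t/\pi_e,R\}$, defined on $\{\pi_e>0\}$, the *exposure* of round $t$. At fixed times $0\le t_1\le\dots\le t_J\le T$, place *requests* $\nu_j(x)\ge0$, where $\nu_j$ is $\mathcal F_{t_j}$-measurable. The following steps are carried out after the experiment, using independent randomness.

1. Declare round $t$ *eligible* with probability $\min\{1,Rw_t\}$.
2. Draw standard exponentials $E_t$. Put $\Lambda_t(x)=\sum_{s\le t}E_sr_s(x)$, and give an eligible round the *height* $H_t=\Lambda_t(X_t)$.
3. Starting from $U_0=0$, put $L_j=\max\{U_{j-1},\Lambda_{t_j}\}$ and $U_j=L_j+\nu_j$.
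4. Let the batch $\mathsf N_j$ be the unordered collection of eligible $Z_t$ with $L_j(X_t)<H_t\le U_j(X_t)$.

**Theorem 1 (Exact rebatching).** *Let Assumptions 1 and 2 hold, and let $\sum_j\nu_j\le\nu_*$ for a constant $\nu_*$. On an extended probability space, there are samples $\mathsf N_j^+$ and increasing $\sigma$-fields $\mathcal G_j\supset\sigma(\mathcal F_{t_j},\mathsf N_1^+,\dots,\mathsf N_{j-1}^+)$ with the following properties.*

*(a) Given $\mathcal G_j$, the law of $\mathsf N_j^+$ is exactly $\mathrm{PS}(\nu_j)$.*

*(b) For $0<\Delta\le\nu_*$, let $\mathcal E$ be the event*
$$\sum_{t_i<t\le T}r_t\ \ge\ \sum_{j\ge i}\nu_j+\Delta\qquad P_e\text{-a.e., for every }i\le J. \tag{1}$$
*Then*
$$\Pr(\mathsf N_j\ne\mathsf N_j^+\text{ for some }j)\le\Pr(\mathcal E^c)+J\nu_*\exp\{-\Delta^2/(4R\nu_*)\}. \tag{2}$$

The key choice is to request the exposure of the window that has just ended. Every request after the $i$th then cancels against its own window in (1). So (1) holds once the rounds after $t_J$ cover the largest single request plus $\Delta$. No forecast of the policy is needed, although each batch consists of later observations.

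A single request at time zero gives the following.

**Corollary 1.** *Let $0<\varepsilon\le1$, and suppose that $\sum_{t\le T}r_t\ge(1+\varepsilon)n$ everywhere, with probability at least $1-p$. Then the log has a subsample whose law is within $p+ne^{-\varepsilon^2n/(4R)}$ of $\mathrm{PS}(n)$ in total variation.*

This threshold is sharp, even for procedures that may synthesize data.

**Proposition 1.** *Let contexts and actions be finite, and let $P_e(X=x_0)>0$. Let the outcome at $x_0$ be $\pm1$ with mean $h/\sqrt n$, where $n=n_T\to\infty$. Suppose that, at $h=0$,*
$$\Pr\Big\{\sum_t(\pi_t/\pi_e)(x_0)\le(1-\varepsilon)n\Big\}\ge c$$
*for fixed $\varepsilon,c>0$. Then for some $h>0$, no randomized function of the log is within $o(1)$ of $\mathrm{PS}(n)$ in total variation under both $h$ and $-h$.*

Theorem 1 also transfers finite-sample accuracy.

**Corollary 2.** *Suppose that, for every possible request $\nu$, a statistic $S(\nu,\cdot)$ is within Kolmogorov distance $\varepsilon$ of $N(0,1)$ under $\mathrm{PS}(\nu)$. Then the distance of $J^{-1/2}\sum_jS(\nu_j,\mathsf N_j)$ from $N(0,1)$ is at most $J\varepsilon$ plus the right side of (2).*

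One may take $S$ to be the normal score of a $p$-value. Exact tests, Berry–Esseen bounds and bootstrap refinements for i.i.d. data therefore carry over.

### 3.1 Asymptotic normality for families of functionals

Fix an integer $M\ge1$, and put $R=M$ and $J=M^2$. Form $J+M+1$ consecutive windows $I_j$ of length $B=\lfloor T/(J+M+1)\rfloor$.

**Assumption 3 (Window overlap).** For a known sequence $n=n_T\to\infty$, with probability tending to one, $\sum_{t\in I_j}r_t\ge n$ holds $P_e$-a.e. in every window.

**Example 1 (Vanishing exploration).** If $\pi_e/\pi_t\le K_T=o(T)$, take $n=B/K_T$. This range cannot be enlarged. When $K_T$ is of order $T$, an action can go unobserved with probability bounded away from zero.

**Example 2 (Deterministic policies).** The two-armed play-the-winner rule switches arms after each failure, so $\pi_e/\pi_t$ is infinite at one arm. If both failure probabilities lie in $(0,1)$, the actions form an ergodic Markov chain, and Assumption 3 holds with $n$ proportional to $T$.

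Let $\mathcal L$ be the set of measurable functions $\lambda(x)$ with values in $[1,M]$. A *base procedure* takes $k$, $\lambda\in\mathcal L$ and a sample. It returns an estimate $\tilde\Psi$ and a positive semidefinite kernel $\tilde\Sigma$, and it may be randomized. We assume only that it works on non-adaptive data.

**Assumption 4 (Validity on i.i.d. data).** There are uniformly bounded kernels $\Sigma_\lambda$ such that, under $\mathrm{PS}(k\lambda)$ with $k\to\infty$ and uniformly in $\lambda\in\mathcal L$:

(a) $\sqrt k(\tilde\Psi-\Psi)\approx N(0,\Sigma_\lambda)$;

(b) $\|\tilde\Sigma-\Sigma_\lambda\|_\infty\xrightarrow{p}0$, and a draw from $N(0,\tilde\Sigma)$ is equicontinuous.

Choose any $\delta=\delta_T\downarrow0$ and any integers $q=q_T\uparrow|\mathcal U|$. A superscript $(q)$ denotes restriction to $u_1,\dots,u_q$. The estimator is built in four steps.

*Rebatch.* For $j\le J$, let $\lambda_j$ be $n^{-1}\sum_{t\in I_j}r_t$ clipped to $[1,M]$. Request $\nu_j=n\lambda_j$ at time $t_j=jB$.

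*Estimate.* Send each point of $\mathsf N_j$ to a calibration part with probability $n^{-1/2}$. Compute the kernel $\hat\Sigma_j$ from that part, with $k=\sqrt n$. Compute the estimate $\tilde\Psi_j$ from the rest, with $k=n':=n-\sqrt n$.

*Choose a target covariance.* Take either $\lambda_0=1$ or $\lambda_0=\lambda_1$, and put $\Gamma=\Sigma_{\lambda_0}$. Thin the first calibration part with retention probability $\lambda_0/\lambda_1$, and compute the kernel $\hat\Gamma=\hat\Sigma_0$ from the result.

*Equalize.* Put $G=\hat\Gamma^{(q)}+\delta I$ and $\gamma(u)=(\hat\Gamma(u,u_i))_{i\le q}$. Using independent Gaussian draws, set
$$\hat\rho_j=\max\{\rho\le M:\rho\hat\Sigma_j^{(q)}\preceq G\},\qquad \xi_j\sim N(0,G-\hat\rho_j\hat\Sigma_j^{(q)}),\qquad \Xi_j(u)=\gamma(u)^\top G^{-1}\xi_j .$$

The estimator and its scalar normalization are
$$\hat\Psi_T=\frac{\sum_{j=1}^J(\hat\rho_j^{1/2}\tilde\Psi_j+\Xi_j/\sqrt{n'})}{\sum_{j=1}^J\hat\rho_j^{1/2}},\qquad \hat A_T=\sqrt{n'/J}\,\sum_{j=1}^J\hat\rho_j^{1/2}. \tag{3}$$

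**Theorem 2 (Functional CLT under adaptive sampling).** *Under Assumptions 1–4,*
$$\hat A_T(\hat\Psi_T-\Psi)\approx N(0,\Gamma)\quad\text{given }\mathcal F_B .$$
*With $\lambda_0=1$, the process converges weakly in $\ell^\infty(\mathcal U)$ to a Gaussian law that does not depend on the design.*

*Suppose also that $\inf_{\lambda,u}\Sigma_\lambda(u,u)>0$. For $\beta\in(0,1)$, let $\hat c$ be the $(1-\beta)$ quantile of $\sup_u|\mathbb Z^*(u)|/\hat\Gamma(u,u)^{1/2}$ under $\mathbb Z^*\sim N(0,\hat\Gamma)$. Then, for either choice of $\lambda_0$,*
$$\Pr\Big\{|\hat\Psi_T(u)-\Psi(u)|\le\hat c\,\hat\Gamma(u,u)^{1/2}/\hat A_T\ \text{ for all }u\Big\}\to1-\beta .$$

The theorem does not refer to the smoothness of the loss or to the form of the base procedure.

### 3.2 The one-step estimator

Let $b_u(x)$ be a working regression, which need not be correct, and put $\epsilon_u=\varphi_u-b_u$. The choice $b_u=\hat b_u=0$ is always available. The efficient choice is $b_u^*=\mathbb E_{P_e}[\varphi_u\mid X]$. Define
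$$\phi_u=\epsilon_u/\lambda+\bar b_u/\bar\lambda,\qquad \Sigma_\lambda(u,u')=P_e(\lambda\phi_u\phi_{u'}).$$

We use cross-fitting (Chernozhukov et al., 2018). Split a sample from $\mathrm{PS}(k\lambda)$ by fair coins. Thinning one half with retention probability $1/\lambda$ gives $\mathrm{PS}(k/2)$, an i.i.d. sample from $P_e$. Train $(\hat F_u,\hat b_u)$ on it, evaluate them on the other half, and repeat with the halves exchanged. With sums over the whole sample, set
$$\tilde\Psi(u)=\frac{\sum_i\{(\hat F_u-\hat b_u)/\lambda+\bar{\hat b}_u/\bar\lambda\}(Z_i)}{\sum_i1/\lambda(X_i)},\qquad \tilde\Sigma(u,u')=\frac1k\sum_i(\hat\phi_u\hat\phi_{u'})(Z_i), \tag{4}$$
where $\hat\phi_u=(\hat F_u-\tilde\Psi(u)-\hat b_u)/\lambda+\bar{\hat b}_u/\bar\lambda$ and $0/0=0$.

For a countable class $\mathcal D$, let $\mathfrak G_k(\mathcal D)=\mathbb E\sup_{f\in\mathcal D}|k^{-1/2}\sum_ig_if(Z_i)|$. Here the sum runs over a fresh $\mathrm{PS}(k)$, and the $g_i$ are independent standard normals.

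**Theorem 3 (Donsker families of M-estimand functionals).** *Assume the following.*

*(3a) The classes $\{\epsilon_u\}$ and $\{\bar b_u\}$ are $P_e$-Donsker and bounded in $L^2(P_e)$.*

*(3b) When the learner is trained on $\mathrm{PS}(k)$,*
$$\sqrt k\,\sup_u|P_e\hat F_u-\Psi(u)|+\mathfrak G_k\big(\{\hat F_u-F_u,\ \hat b_u-b_u,\ \bar{\hat b}_u-\bar b_u:u\in\mathcal U\}\big)\xrightarrow{p}0 .$$

*Then (4) satisfies Assumption 4 for every $M$. Hence Theorem 2 applies to every design satisfying Assumptions 1–3.*

Neither condition involves the sampling policies. For one functional and $b=0$, condition (3a) says that $P_e\varphi^2<\infty$. Condition (3b) then asks only for bias $o_p(k^{-1/2})$ and $L^2$ consistency.

**Remark 1.** Under Assumptions 3 and 4 of LBKRK, an error $\varepsilon$ in $(\theta,\eta,\alpha)$ produces bias $O(\varepsilon^2)$, by their Theorem 1, and $L^2$ error $O(\varepsilon)$, by their envelope bounds. So nuisance errors $o_p(k^{-1/4})$ on i.i.d. data suffice. No analogue of their conditions (2b), (2d) or (4a) is needed, and Assumption 3 replaces (2c) and (4b).

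### 3.3 Width and efficiency

For one functional, let $\sigma_t^2=P_e(\varphi^2\pi_e/\pi_t)$. With the true conditional variances, the LBKRK standard error is $\mathrm{se}_T=\sqrt T/\sum_tw_t\sigma_t^{-1}$.

For a policy $\pi$, take $b=b^*$ and let
$$V_\pi(u,u')=P_e\{\bar b_u\bar b_{u'}+\epsilon_u\epsilon_{u'}\pi_e/\pi\}.$$
When $\varphi_u$ is the efficient influence function at $P_e$, this is the efficiency bound for i.i.d. sampling from $\pi$ (Hahn, 1998; Li and Simchi-Levi, 2026).

Validity holds for any $q$ and $\delta$. For the width, we let $q/\delta$ diverge slowly enough that
$$(q/\delta)\max_{0\le j\le J}\|\hat\Sigma_j-\Sigma_{\lambda_j}\|_\infty\xrightarrow{p}0. \tag{5}$$
By Assumption 4(b), one such choice works for all designs.

**Theorem 4.** *Assume Assumptions 1–3, (3a), (3b) and (5). Let $b=0$ or $b=b^*$, and suppose that $\inf_{\lambda,u}\Sigma_\lambda(u,u)>0$.*

*(a) With probability tending to one, $\hat A_T\ge\sqrt{Mn'}$.*

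*(b) Let $|\mathcal U|=1$, $\pi_e/\pi_t\le K_T=o(T)$ and $n=B/K_T$. Suppose that $\sigma_t^2\ge cK_T$ for all $t$ and some $c>0$, which is automatic for bounded $K_T$. Then*
$$\hat\Gamma^{1/2}/\hat A_T\le\{1+c'/M+o_p(1)\}\,\mathrm{se}_T ,$$
*where $c'$ depends only on $P_e\varphi^2/c$.*

*(c) Let $b=b^*$, $\lambda_0=\lambda_1$, $\pi_t\le M\pi_e$, and $n=B/K$ for a fixed $K$. Suppose that each window average of $\pi_t/\pi_e$ converges in $L^1(P_e)$, in probability, to $\pi_\infty/\pi_e$. The policy $\pi_\infty$ may be random, and satisfies $\pi_e\le K\pi_\infty\le M\pi_e$. If $q/\delta$ diverges slowly enough relative to this convergence, then*
$$\Big\|\,T\hat\Gamma/\hat A_T^2-\Big(1+\frac{M+1}{M^2}\Big)V_{\pi_\infty}\Big\|_\infty\xrightarrow{p}0 .$$

LBKRK leave open whether their constructions attain efficiency bounds. Part (c) gives an estimator that comes arbitrarily close for a whole family at once, and whose bands remain exact when the policy does not converge.

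## 4 An Experiment Where Plug-in Bands Fail

A natural alternative is to compute the LBKRK statistic for each $u$. With oracle nuisances and variances, it equals
$$\mathbb S_T(u)=T^{-1/2}\sum_tw_t\varphi_u(Z_t)/\sigma_t(u).$$
One would then compare $\max_u|\mathbb S_T(u)|$ with the $(1-\beta)$ quantile of $\max_u|\mathbb S^*(u)|$, where $\mathbb S^*$ is centered Gaussian with covariance equal to the predictable covariation of $\mathbb S_T$.

**Proposition 2.** *For all $\beta,\varepsilon\in(0,1)$, there are a finite-armed Gaussian bandit, a finite family of functionals and a design with bounded weights for which this band has asymptotic coverage at most $\varepsilon$.*

Each coordinate is asymptotically standard normal in this example. The failure is in the joint law.

## 5 Conclusion

An adaptive log with window overlap can be sorted into conditionally i.i.d. batches. This extends normal inference from one functional to Donsker families, under weaker conditions on the design.

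The method has costs. It is randomized, it needs a known lower bound on exposure, and it evaluates past policies at later contexts. If the weights diverge while $\sigma_t^2$ stays much smaller than $K_T$, Theorem 4(b) does not apply, and our interval can be wider than that of LBKRK. We have not shown that the bands are the narrowest possible on non-convergent trajectories, and we report no simulations.

## A Relationship to Prior Work

**Extracting i.i.d. data.** Lemma 1 is a case of the random time change theorem for point processes, which goes back to Meyer and Papangelou; see Brown and Nair (1988) and Vere-Jones and Schoenberg (2004). We include a direct proof. Corollary 1 extends both rejection sampling of logs (Dudík et al., 2012) and the reward-stack model of a finite bandit (Lattimore and Szepesvári, 2020). The new step is to fill requests for past exposure with later data, which reproduces the realized policy path.

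**Batched experiments.** Adding standardized batch statistics is the inverse-normal method (Lehmacher and Wassmer, 1999), used for bandits by Zhang et al. (2020). That work, like Chen and Andrews (2023), requires the experiment to have been run in batches. Completing a random covariance with Gaussian noise is a known proof device in martingale approximation; see Cattaneo et al. (2022).

**Average policies.** Kato (2021) and Zhang and van der Laan (2025) need positivity only for the average policy, but assume that it has a deterministic limit. Shen et al. (2026) prove efficiency under a directional stability condition. Theorem 2 assumes no stability.

**Infinite-dimensional targets.** Zenati et al. (2025) obtain a Hilbert-space limit theorem under a stabilization condition on the design. Waudby-Smith et al. (2024) give time-uniform bands for an off-policy distribution function, which are conservative at a fixed horizon.

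## B Deferred Proofs

### B.1 Proof of Theorem 1

Continue the experiment forever after round $T$ with $\pi_t=\pi_e$, and continue the auxiliary randomization. Let $\mathcal H_t$ contain the history and the auxiliary variables through round $t$. Define $\mathsf N_j^+$ by the same rule as $\mathsf N_j$, using all rounds. Put $\mathcal G_j=\sigma(\mathcal H_{t_j},\mathsf N_1^+,\dots,\mathsf N_{j-1}^+)$.

**Part (a).** Condition on $\mathcal H_{t_j}$. The layers $\{(z,h):L_i(x)<h\le U_i(x)\}$ for $i\le j$ are then fixed and disjoint. By Lemma 1, the later eligible points form a Poisson process with mean measure $P_e(dz)\,dh$ above the graph of $\Lambda_{t_j}$.

Layer $j$ lies above this graph, so it contains no earlier point. It has thickness $\nu_j(x)$, so $\mathsf N_j^+\sim\mathrm{PS}(\nu_j)$. The earlier batches are determined by $\mathcal H_{t_j}$ and the restriction of the process to the lower layers. They are therefore conditionally independent of $\mathsf N_j^+$.

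**Part (b).** Solving the recursion gives $U_J=\max_i\{\Lambda_{t_i}+\sum_{j\ge i}\nu_j\}$. Condition on $\mathcal F_T$, so that the $E_t$ are still i.i.d. Fix $i$ and an $x$ at which (1) holds. Put $S=\sum_{j\ge i}\nu_j(x)$ and $\zeta=\Delta/(2R\nu_*)$.

We have $\log(1+\zeta r)\ge\zeta r(1-\zeta R/2)$ for $0\le r\le R$, and $S+\Delta\le2\nu_*$. Chernoff's bound gives
$$\Pr\{\Lambda_T(x)-\Lambda_{t_i}(x)<S\mid\mathcal F_T\}\le e^{\zeta S-\zeta(1-\zeta R/2)(S+\Delta)}\le e^{-\zeta\Delta+\zeta^2R\nu_*}=e^{-\Delta^2/(4R\nu_*)}.$$
The two sets of batches differ only if a round after $T$ falls in a layer. By Lemma 1 at time $T$, the expected number of such rounds given $\mathcal H_T$ is at most $\nu_*P_e\{U_J>\Lambda_T\}$. Markov's inequality, a union bound over $i$ and Fubini's theorem give (2). ∎

### B.2 Proofs of the corollaries

For Corollary 1, take $J=1$, $t_1=0$, $\nu_1=\nu_*=n$ and $\Delta=\varepsilon n$.

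For Corollary 2, pass to the $\mathsf N_j^+$ at the cost (2). Replace the summands by independent standard normals, starting with the last. At step $j$, condition on $\mathcal G_j$ and on the normals already inserted. The event that the sum is at most a given number is then a half-line for summand $j$. By Theorem 1(a), its probability changes by at most $\varepsilon$. ∎

### B.3 Proof of Proposition 1

Put $p=P_e(X=x_0)$. Let $N$ count the visits to $x_0$, and let $S$ be the sum of their outcomes. The compensator of $N$ is $p\sum_t(\pi_t/\pi_e)(x_0)$.

Stop just before this compensator exceeds $np$. At $h=0$, the compensated count and the outcome sum are then martingales with variance at most $np$. By Chebyshev's inequality, there is a constant $c_1$ such that, with probability at least $c/2$,
$$N\le(1-\varepsilon)np+c_1\sqrt n,\qquad |S|\le c_1\sqrt n .$$

The likelihood ratios of $\pm h$ against $0$ are
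$$\ell_\pm=(1-h^2/n)^{N/2}\Big(\frac{1+h/\sqrt n}{1-h/\sqrt n}\Big)^{\pm S/2}.$$
For any randomized test of $h$ against $-h$ based on the log, the two error probabilities therefore sum to at least
$$\mathbb E_0\min(\ell_+,\ell_-)\ge(c/2)\exp\{-(1-\varepsilon)ph^2/2-c_1h\}-o(1).$$
Under $\mathrm{PS}(n)$, the sign of the outcome sum gives a test whose error sum tends to $2\Phi(-h\sqrt p)\le e^{-ph^2/2}$. For large fixed $h$ this is smaller than the lower bound, so the proposed function cannot exist. ∎

### B.4 Proof of Theorem 2

**Reduction to exact batches.** On the event in Assumption 3, $\nu_j\le\sum_{t\in I_j}r_t$ and $\nu_j\le Mn$. Hence, for $i\le J$,
$$\sum_{t_i<t\le T}r_t\ge\sum_{i<j\le J}\nu_j+(M+1)n\ge\sum_{j\ge i}\nu_j+n .$$
Apply Theorem 1 with $\Delta=n$ and $\nu_*=M^3n$. The bound (2) becomes $o(1)+M^5ne^{-n/(4M^4)}$, which tends to zero. We may therefore work with the $\mathsf N_j^+$.

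Let $\mathcal K_j$ be generated by $\mathcal G_j$, all randomness used on earlier batches, and calibration part $j$ with the randomness used on it. These fields increase. The quantities $\hat\Gamma$, $\lambda_j$ and $\hat\rho_j$ are $\mathcal K_j$-measurable. By Poisson thinning, the rest of batch $j$ is $\mathrm{PS}(n'\lambda_j)$ given $\mathcal K_j$.

Assumption 4 is uniform in $\lambda$, so it applies conditionally to the random $\lambda_j$. In particular, $\|\hat\Sigma_j-\Sigma_{\lambda_j}\|_\infty\xrightarrow{p}0$ for $0\le j\le J$, and $\mathbb Z^*$ is equicontinuous. By (3),
$$\mathbb Z_T:=\hat A_T(\hat\Psi_T-\Psi)=J^{-1/2}\sum_j\mathbb W_j,\qquad \mathbb W_j=\sqrt{\hat\rho_jn'}\,(\tilde\Psi_j-\Psi)+\Xi_j .$$

**Equicontinuity.** The first term of $\mathbb W_j$ is equicontinuous by Assumption 4(a), since $\hat\rho_j\le M$.

Because $\operatorname{Cov}(\xi_j\mid\mathcal K_j)\preceq G$, the covariance of $\Xi_j$ is dominated by the kernel $\gamma(u)^\top G^{-1}\gamma(u')$. This is the covariance of the conditional mean of $\mathbb Z^*$ given its first $q$ coordinates observed with $N(0,\delta I)$ noise. It is therefore dominated by $\hat\Gamma$. Anderson's inequality gives
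$$\Pr\{\omega_\tau(\Xi_j)>\varepsilon\}\le\Pr\{\omega_\tau(\mathbb Z^*)>\varepsilon\}.$$
Since $J$ is fixed, $\mathbb Z_T$ is equicontinuous.

**Finite-dimensional laws.** Fix $v$, and take $T$ so large that its support lies in the first $q$ indices. On these indices $\Xi_j=\xi_j-\delta G^{-1}\xi_j$. The second term has covariance at most $\delta^2G^{-1}\preceq\delta I$. Thus
$$\operatorname{Var}(\langle v,\Xi_j\rangle\mid\mathcal K_j)=\hat\Gamma[v]-\hat\rho_j\hat\Sigma_j[v]+o_p(1)=\Gamma[v]-\hat\rho_j\Sigma_{\lambda_j}[v]+o_p(1).$$

The convergence of characteristic functions in Assumption 4(a) is uniform over bounded multiples of $v$. Indeed, any sequence of $\lambda$'s has a subsequence along which $\Sigma_\lambda[v]$ converges. Weak convergence along that subsequence makes the characteristic functions converge locally uniformly.

The two terms of $\mathbb W_j$ are independent given $\mathcal K_j$, so
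$$\mathbb E[e^{i\langle v,\mathbb W_j\rangle/\sqrt J}\mid\mathcal K_j]=e^{-\Gamma[v]/(2J)}+o_p(1).$$
The error is bounded and hence tends to zero in $L^1$. The leading term is $\mathcal F_B$-measurable. Conditioning successively on $\mathcal K_J,\dots,\mathcal K_1$ proves that $\mathbb Z_T\approx N(0,\Gamma)$ given $\mathcal K_1$, and therefore also given $\mathcal F_B\subset\mathcal K_1$.

**Coverage.** The function $\hat s(u)=\hat\Gamma(u,u)^{1/2}$ is $\mathcal K_1$-measurable. With probability tending to one, it is bounded above and away from zero.

It is also equicontinuous. If $\omega_\tau(\hat s)>\varepsilon$, then some increment of $\mathbb Z^*$ over a distance below $\tau$ has conditional standard deviation above $\varepsilon$. In that case $\Pr\{\omega_\tau(\mathbb Z^*)>\varepsilon\mid\mathcal K_1\}\ge2\Phi(-1)$.

Hence $\mathbb Z_T/\hat s$ and $\mathbb Z^*/\hat s$ are equicontinuous and bounded in probability. On any finite net, the bounded-Lipschitz distance between their laws given $\mathcal K_1$ is $o_p(1)$, by the preceding step. Refining the net shows that the Lévy distance between the conditional laws of their absolute suprema is $o_p(1)$.

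For a separable, a.s. bounded, centered Gaussian process $\mathbb X$ with unit variances,
$$\sup_z\Pr\{|\,\|\mathbb X\|_\infty-z|\le\varepsilon\}\le4\varepsilon(\mathbb E\|\mathbb X\|_\infty+1)$$
(Chernozhukov et al., 2014, Corollary 2.1). Apply this conditionally to $\mathbb Z^*/\hat s$. By Gaussian concentration, the mean of its supremum is within a constant of the median, and so is $O_p(1)$.

The conditional Kolmogorov distance between the two suprema is therefore $o_p(1)$. The Gaussian supremum has a continuous distribution, and $\hat c$ is $\mathcal K_1$-measurable. So the conditional coverage is $1-\beta+o_p(1)$, and taking expectations completes the proof. ∎

### B.5 Proof of Theorem 3

Let $d(u,u')=\|\epsilon_u-\epsilon_{u'}\|_2+\|\bar b_u-\bar b_{u'}\|_2$. Let $\mathcal D_\tau$ consist of the differences $\epsilon_u-\epsilon_{u'}$ and $\bar b_u-\bar b_{u'}$ with $d(u,u')<\tau$.

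An $L^2$-bounded Donsker class is totally bounded in $L^2$, and its Gaussian multiplier process is asymptotically equicontinuous in mean (van der Vaart and Wellner, 1996, Corollary 2.3.12 and Lemma 2.9.1). Thus $d$ is totally bounded. Averaging over the Poisson sample size gives
$$\lim_{\tau\downarrow0}\limsup_{k\to\infty}\mathfrak G_k(\mathcal D_\tau)=0. \tag{6}$$
All estimates below are uniform in $\lambda$, because they use only $1\le\lambda,\bar\lambda\le M$.

**The oracle processes.** Put $\mathbb U(u)=k^{-1/2}\sum_i\phi_u(Z_i)$ and $\mathbb U^*(u)=k^{-1/2}\sum_ig_i\phi_u(Z_i)$. The first is centered, since $P_e(\lambda\phi_u)=P_e\epsilon_u+P_eb_u=0$. Apply Lemma 2 with multipliers $1/\lambda$ and $1/\bar\lambda$. It shows that each of
$$\omega_\tau(\mathbb U),\qquad\omega_\tau(\mathbb U^*),\qquad\sup_{d(u,u')<\tau}\Big\{\frac1k\sum_i(\phi_u-\phi_{u'})^2(Z_i)\Big\}^{1/2} \tag{7}$$
has expectation at most $6M\mathfrak G_k(\mathcal D_\tau)$. By (6), $\mathbb U$ and $\mathbb U^*$ are equicontinuous.

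For $f=\sum_uv_u\phi_u$, the Poisson characteristic functional gives
$$\mathbb Ee^{i\langle v,\mathbb U\rangle}=\exp\big(kP_e[\lambda(e^{if/\sqrt k}-1-if/\sqrt k)]\big).$$
Here $|f|$ is bounded by a square-integrable function that does not depend on $\lambda$. By dominated convergence, the exponent is $-\Sigma_\lambda[v]/2+o(1)$. Hence $\mathbb U\approx N(0,\Sigma_\lambda)$.

The same domination gives $k^{-1}\sum_i(\phi_u\phi_{u'})(Z_i)=\Sigma_\lambda(u,u')+o_p(1)$ for each pair. This is uniform in the pair, by total boundedness, the third bound in (7), and $P_e\{\lambda(\phi_u-\phi_{u'})^2\}\le Md(u,u')^2$.

**The nuisance error.** Put
$$D_u=(\hat F_u-F_u-\hat b_u+b_u)/\lambda+(\bar{\hat b}_u-\bar b_u)/\bar\lambda .$$
For a nonempty sample, (4) gives
$$\Big\{\frac1k\sum_i\frac1{\lambda(X_i)}\Big\}\sqrt k\,\{\tilde\Psi(u)-\Psi(u)\}=\mathbb U(u)+k^{-1/2}\sum_iD_u(Z_i).$$
The first factor has mean one and variance at most $1/k$.

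Condition on one half of the sample and on the fit trained from it. The other half is $\mathrm{PS}(k\lambda/2)$, and its sum of $D_u$ has mean
$$(k/2)P_e(\lambda D_u)=(k/2)\{P_e\hat F_u-\Psi(u)\}.$$
Apply (3b) and Lemma 2 at scale $k/2$ to each half. This gives
$$\sup_u\Big|\sum_iD_u(Z_i)\Big|+\sup_u\Big|\sum_ig_iD_u(Z_i)\Big|+\sup_u\Big\{\sum_iD_u^2(Z_i)\Big\}^{1/2}=o_p(\sqrt k). \tag{8}$$
The first term proves Assumption 4(a).

Finally, $\hat\phi_u-\phi_u=D_u+\{\Psi(u)-\tilde\Psi(u)\}/\lambda$, and $\sup_u|\tilde\Psi(u)-\Psi(u)|=o_p(1)$. The third term of (8) and Cauchy–Schwarz give $\|\tilde\Sigma-\Sigma_\lambda\|_\infty=o_p(1)$. The process $k^{-1/2}\sum_ig_i\hat\phi_u(Z_i)$ is a draw from $N(0,\tilde\Sigma)$. By the second term of (8), it is uniformly within $o_p(1)$ of $\mathbb U^*$. This proves Assumption 4(b). ∎

### B.6 Proof of Theorem 4

For both choices of $b$, the cross terms vanish:
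$$\Sigma_\lambda(u,u')=P_e(\epsilon_u\epsilon_{u'}/\lambda+\bar b_u\bar b_{u'}/\bar\lambda). \tag{9}$$
Thus $\Sigma_\lambda\preceq M\Sigma_{\lambda'}$ for all $\lambda,\lambda'\in\mathcal L$.

**Part (a).** By (5), each $q\times q$ estimation error has operator norm $o_p(\delta)$. So $M^{-1}\hat\Sigma_j^{(q)}\preceq G$ with probability tending to one. On that event $\hat\rho_j\ge1/M$, and $\hat A_T\ge\sqrt{n'J/M}=\sqrt{Mn'}$.

**Part (b).** Write $K=K_T$ and $\kappa=P_e\varphi^2/c$, so that $cK\le\sigma_t^2\le\kappa cK$. For bounded $K$, the lower bound follows from $\sigma_t^2\ge(P_e|\varphi|)^2$.

In the scalar case, $\hat\rho_j=\Gamma/\Sigma_{\lambda_j}+o_p(1)$. Therefore
$$\hat A_T/\hat\Gamma^{1/2}=\{1+o_p(1)\}\sqrt{n/J}\,\sum_j\Sigma_{\lambda_j}^{-1/2}.$$
Put $v(r)=P_e(\varphi^2/r)$. We have $\Sigma_\lambda\le v(\lambda)$, by (9) and the Cauchy–Schwarz bound $\bar b^2\le\bar\lambda\,\overline{b^2/\lambda}$.

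Let $r'_t=\min\{\pi_t/\pi_e,M/K\}$, and let $r$ be its average over $I_j$. Then $n\lambda_j\ge Br$ and $v(r_t')\le\sigma_t^2(1+\kappa/M)$. Cauchy–Schwarz gives $v(r)^2\le v(r'_t)P_e(\varphi^2r'_t/r^2)$. Dividing by $v(r'_t)$ and averaging yields $B^{-1}\sum_{t\in I_j}v(r'_t)^{-1}\le v(r)^{-1}$. By Jensen's inequality, the same holds with exponent $-1/2$. Hence
$$\sqrt{n/J}\,\sum_j\Sigma_{\lambda_j}^{-1/2}\ge(BJ)^{-1/2}\sum_{t\le BJ}v(r_t')^{-1/2}\ge\{T(1+\kappa/M)\}^{-1/2}\sum_{t\le BJ}\sigma_t^{-1}.$$

Since $(T-BJ)/(BJ)\le2/M+o(1)$,
$$\sum_{t\le T}\sigma_t^{-1}\le\{1+2\sqrt\kappa/M+o(1)\}\sum_{t\le BJ}\sigma_t^{-1}.$$
The martingale $\sum_t(w_t-1)\sigma_t^{-1}$ has variance at most $T/c$. It is negligible against $\sum_t\sigma_t^{-1}\ge T/\sqrt{\kappa cK}$, because $K=o(T)$. The claim follows, with factor $(1+\kappa/M)^{1/2}(1+2\sqrt\kappa/M)\le1+c'/M$.

**Part (c).** Put $\lambda_\infty=K\pi_\infty/\pi_e$. Each $\lambda_j$ tends to $\lambda_\infty$ in $L^1(P_e)$, in probability, and $\bar\lambda_\infty=K$. Total boundedness in $L^2$ makes the products in (9) uniformly integrable. Hence
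$$\max_j\|\Sigma_{\lambda_j}-V_{\pi_\infty}/K\|_\infty\xrightarrow{p}0 .$$
Let $q/\delta$ diverge slowly enough that this maximum is $o_p(\delta/q)$. Together with (5), this gives $\hat\rho_j\ge1$ with probability tending to one. The $(u_1,u_1)$ entry gives $\hat\rho_j\le1+o_p(1)$. So $\hat A_T^2=\{1+o_p(1)\}BJ/K$, and the result follows from $T/(BJ)\to1+(M+1)/M^2$. ∎

### B.7 Proof of Proposition 2

We adapt the usual dyadic-tree counterexample to decoupling in the supremum norm (Garling, 1990).

Fix $D\ge2$, and let $\mathcal U=\{\pm1\}^D$. The arms are the sign strings of length less than $D$, and $\pi_e$ is uniform. All outcomes are $N(0,1)$. Put $s_u(a)=u_j$ if $a=(u_1,\dots,u_{j-1})$ for some $j$, and $s_u(a)=1$ otherwise. The target $\Psi(u)$ minimizes $P_e\{s_u(A)Y-\theta\}^2$ over $\theta$, so $\varphi_u=s_u(A)Y$.

Divide time into $D$ equal phases. In phase $j$, one arm $a_j$ receives probability $8^{-D}\pi_e(a_j)$, and the others share the remainder equally. Start with the empty string. Obtain $a_{j+1}$ by appending to $a_j$ the sign of that arm's outcome sum in phase $j$. Put $u^*=a_{D+1}$.

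The variance $\sigma_t^2(u)$ is the same for all $t$ and $u$. Arm $a_j$ has weight $8^D$, and every other arm has weight at most one. So $a_j$ supplies a fixed share $\kappa\ge1-4^{-D}$ of this variance. The other arms contribute at most $2^{-D}$ in $L^2$ to each coordinate, and hence at most one to the expected maximum. This holds for $\mathbb S_T$, and also for $\mathbb S^*$ given the data.

The remaining part of $\mathbb S^*(u)$ is $\sqrt{\kappa/D}\sum_js_u(a_j)g_j$. If $u$ first differs from $u^*$ at position $j$, this sum equals
$$\sum_{i<j}u_i^*g_i-u_j^*g_j+\sum_{i>j}g_i .$$
By Doob's inequality, its expected absolute maximum over $u$, including $u^*$, is at most $5\sqrt D$. The critical value is therefore at most $6/\beta$.

Apply the central limit theorem within each phase. The corresponding part of $\mathbb S_T(u^*)$ converges in law to $\sqrt{\kappa/D}\sum_j|g_j|$. This diverges in probability as $D\to\infty$, so the asymptotic coverage is below $\varepsilon$ for large fixed $D$. ∎

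## C Auxiliary Lemmas

**Lemma 1 (Time change).** *In the continued experiment of Appendix B.1, fix $s\ge0$. Given $\mathcal H_s$, the points $(Z_t,H_t)$ of eligible rounds $t>s$ form a Poisson process with mean measure $\mathbf 1\{h>\Lambda_s(x)\}P_e(dz)\,dh$.*

*Proof.* Let $\iota_t$ indicate eligibility. For bounded $f$, the eligibility rule gives $\mathbb E[\iota_tf(Z_t)\mid\mathcal H_{t-1},E_t]=P_e(r_tf)$.

Now take $f(z,h)\ge0$ that vanishes for $h>h_0$, and put $\psi=1-e^{-f}$. For $t\ge s$, define
$$Q_t=\int\!\!\int_{\Lambda_s(x)}^{\Lambda_t(x)}\psi(z,h)\,dh\,P_e(dz),\qquad \mathcal M_t=\exp\Big\{Q_t-\sum_{s<i\le t}\iota_if(Z_i,H_i)\Big\}.$$
Given $\mathcal H_{t-1}$, let
$$\chi(y)=P_e[r_t(X)\,\psi(Z,\Lambda_{t-1}(X)+yr_t(X))].$$
Then $Q_t-Q_{t-1}=\int_0^{E_t}\chi$. Given also $E_t=y$, the conditional mean of $e^{-\iota_tf(Z_t,H_t)}$ is $1-\chi(y)$. Since $\int_0^\infty\chi\le h_0$,
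$$\mathbb E[\mathcal M_t/\mathcal M_{t-1}\mid\mathcal H_{t-1}]=\int_0^\infty\{1-\chi(y)\}\exp\Big\{-y+\int_0^y\chi\Big\}dy=1 .$$
So $\mathcal M_t$ is a martingale bounded by $e^{h_0}$.

After round $T$ we have $r_t=1$, so $\Lambda_t\to\infty$ uniformly in $x$, almost surely. Letting $t\to\infty$ gives
$$\mathbb E\Big[e^{-\sum_{t>s}\iota_tf(Z_t,H_t)}\Bigm|\mathcal H_s\Big]=\exp\Big\{-\int\!\!\int_{\Lambda_s(x)}^\infty(1-e^{-f})\,dh\,dP_e\Big\}.$$
This is the Laplace functional of the stated process. ∎

**Lemma 2 (Comparison with sampling from $P_e$).** *Let $\{Z_i\}\sim\mathrm{PS}(\nu)$ with $\nu\le Mk$. Let $\chi$ be a fixed function with $|\chi|\le1$, and let $\mathcal D$ be a countable class of integrable functions. Then each of*
$$\sup_{f\in\mathcal D}\Big|\sum_ig_i(\chi f)(Z_i)\Big|,\qquad\sup_{f\in\mathcal D}\Big|\sum_i(\chi f)(Z_i)-P_e(\nu\chi f)\Big|,\qquad\sup_{f\in\mathcal D}\Big\{\sum_i(\chi f)^2(Z_i)\Big\}^{1/2}$$
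*has expectation at most $3M\sqrt k\,\mathfrak G_k(\mathcal D)$.*

*Proof.* Realize the sample by thinning the union of $M$ independent copies of $\mathrm{PS}(k)$. Given the points and the thinning, the retention indicators times $\chi(Z_i)$ are constants in $[-1,1]$. The contraction principle and the triangle inequality bound the first expectation by $M\sqrt k\,\mathfrak G_k(\mathcal D)$.

For the second, use Jensen's inequality to replace the mean by the sum over an independent copy. The difference of the two sums is a sum with independent fair signs over $\mathrm{PS}(2\nu)$. Its expected supremum is at most twice that of a signed sum over $\mathrm{PS}(\nu)$. Replacing the signs by normals costs a factor $1/\mathbb E|g_1|=\sqrt{\pi/2}$, and $2\sqrt{\pi/2}<3$.

For the third, use $(\sum_ia_i^2)^{1/2}=\sqrt{\pi/2}\,\mathbb E|\sum_ig_ia_i|$ conditionally on the sample. ∎
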